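# The Price of Unique Shortest Paths: Tight Bounds for Fair Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Betweenness centrality gives equal weight to all the shortest paths between two vertices. Its estimation is simpler when shortest paths are unique, and uniqueness is often enforced by perturbing the edge weights or by another consistent tie-breaking policy. We ask whether a randomized policy can be *fair*, keeping each of $k$ tied paths with probability $1/k$. A planar graph on ten vertices shows that it cannot, and we determine how close one can get. In terms of the number of ties, the largest probability that can be guaranteed is exactly $2^{1-k}$, and independent noise on the edges attains it. In terms of the number $n$ of vertices, the best guarantee is a fraction $n^{-1+o(1)}$ of the fair share, and it is attained by being fair to a single random source. Both impossibility results hold in unweighted undirected graphs, against all distributions over consistent path systems. As a consequence, every policy that ignores degree-one vertices underestimates some betweenness value exponentially. In contrast, a perturbation tailored to the whole graph can always make all betweenness values exactly unbiased.

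## 1 Introduction

Betweenness centrality [12] treats tied shortest paths equally: when $k$ of them join two vertices, each counts for $1/k$. Riondato and Kornaropoulos [20] estimate it by repeatedly sampling a pair of vertices and a uniform shortest path between them. The VC-dimension governing their sample size can be logarithmic in the vertex-diameter, but it is at most 3 in undirected graphs with unique shortest paths. They point out that uniqueness can be *enforced*, by a small perturbation of the weights or by a tie-breaking policy, as is done for road networks [13].

Enforcing uniqueness changes the quantity being measured: of two equivalent routes, one now receives all the traffic. One may hope that randomization repairs this. *Can ties be broken at random so that, for every pair of vertices, the surviving path is uniform among the shortest ones? If not, how close can one get?* A positive answer would express every graph as an average of graphs with unique shortest paths. It is true for grids, and it is true in any graph for all the pairs with a common source.

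**Our contributions.** We answer both questions. In the impossibility results a policy may see the whole graph and use arbitrarily correlated randomness, and it need not come from edge weights. We only require that subpaths of chosen paths be chosen.

- **Number of ties.** Independent noise keeps each of $k$ tied paths with probability at least $2^{1-k}$. For every $k$, *no policy guarantees more* (Thm. 3).
- **Number of vertices.** Being fair to one random source gives every path at least $1/n$ times its fair share. This is *optimal up to a factor $n^{o(1)}$*. There are graphs in which, under every policy, the path of some pair is at total variation distance $1-n^{-1+o(1)}$ from uniform (Thm. 4).
- **Betweenness.** For every policy that ignores degree-one vertices, some vertex of betweenness about $1/(2k)$ has expected betweenness at most about $2^{-k}$ after tie-breaking (Corol. 1). Without that restriction, an exactly unbiased random perturbation always exists (Lemma 7).

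Section 2 reviews earlier work and Sect. 3 gives the definitions and the ten-vertex example. The two tight bounds are proved in Sects. 4 and 5. Sections 6 and 7 apply them to betweenness and its variants.

## 2 Related work

Following [20], sample sizes for betweenness estimation were reduced through adaptive sampling and Rademacher averages [6, 9, 19, 21]. These algorithms retain the ties. Geisberger et al. [13] also consider a centrality that counts one canonical path per pair. Our question is whether the second kind of measure can reproduce the first.

Random and lexicographic perturbations are the standard ways to obtain unique shortest paths; see Cabello et al. [7]. Bodwin and Parter [5] design perturbations with additional fault-tolerance properties. Bodwin [4] and Cizma and Linial [8] show that consistent path systems form a strictly larger class than the systems induced by weights. Our impossibility results cover this larger class.

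The closest results concern *independent* weights, which are known not to give uniform optimizers. McKeown and Nakajima [17] compare the probabilities of different lattice paths in last passage percolation, and Babson et al. [1] study the analogous gap for spanning trees. Sampling by perturbing and then optimizing is also used for random fields [18] and for route choice towards a fixed destination [11]. To our knowledge, no obstruction was known for arbitrarily correlated weights, or for consistent policies in general.

We borrow several ideas. Inequality (1) below is in the spirit of the Block–Marschak inequalities for random choice [3]. Lemma 4 uses Erdős's method of deleting short cycles [10]. Theorem 4 uses Behrend's spheres [2] to make paths unique in a layered graph, a familiar device in shortest-path lower bounds (e.g., [15]). Lemma 7 is a duality argument of the kind used to derive link weights in traffic engineering [22].

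## 3 Preliminaries

### 3.1 Graphs and betweenness centrality

Unless stated otherwise, a graph $G=(V,E)$ is finite, simple, connected, undirected and unweighted, and $n=|V|$. If a construction produces several components, we join them by bridges, which changes no shortest path within a component.

Let $\sigma_{st}$ be the number of shortest paths from $s$ to $t$, and $\sigma_{st}(v)$ the number of those having $v$ as an internal vertex. For a shortest path $p$ from $s$ to $t$ we write $\sigma(p)=\sigma_{st}$, and $\mathsf{Int}(p)$ for its set of internal vertices. The *betweenness* of $v$ is

$$\mathsf b(v)=\frac1{n(n-1)}\sum_{s\ne t}\frac{\sigma_{st}(v)}{\sigma_{st}} .$$

A shortest path $p$ is *rigid* if $\sigma(p)=1$. Subpaths of rigid paths are rigid. A subgraph is *convex* if it contains every shortest path between any two of its vertices. Convexity is transitive.

**Lemma 1.** *Let $H=H_1\cup H_2$, where $H_1\cap H_2$ is a path that is rigid in $H_2$. Then $H_1$ is convex in $H$.*

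*Proof.* An excursion outside $H_1$ is a path of $H_2$ between two vertices of the common path. By rigidity it is strictly longer than the corresponding portion of that path. □

### 3.2 Tie-breaking

**Definition 1.** A *tie-breaking* of $G$ is a set $\Pi$ of shortest paths that contains exactly one path $\Pi_{st}$ for each ordered pair $s\neq t$, and that contains every subpath, with at least one edge, of each of its members. A *scheme* is a probability distribution over tie-breakings. It is *fair* if $\Pr(p\in\Pi)=1/\sigma(p)$ for every shortest path $p$.

We do not require $\Pi_{ts}$ to be the reverse of $\Pi_{st}$. A tie-breaking restricts to a tie-breaking of any convex subgraph.

A *perturbation* is a cost vector $c\in\mathbb R^E$ under which distinct edge sets have distinct costs. It defines the tie-breaking $\Pi^c$ that picks the cheapest shortest path of each pair. These are the unique shortest paths for the weights $1+\eta c(e)$, when $\eta>0$ is small enough.

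As an example, a rectangular grid has a fair scheme. Give an independent uniform label to each strip between consecutive antidiagonals. A north-east path is determined by the strips in which it moves north. Let it do so in those of its strips that have the smallest labels. The result is uniform, and its subpaths obey the same rule. The other three directions are handled in the same way.

Now let $F$ be the planar graph obtained from a path $(v_0,v_1,v_2,v_3,v_4)$ by adding five vertices of degree two: one adjacent to $v_0$ and $v_2$, three adjacent to $v_1$ and $v_3$, and one adjacent to $v_2$ and $v_4$. Write $p_{ij}=(v_i,v_{i+1},\dots,v_j)$. Then

$$\sigma(p_{13})=4,\qquad \sigma(p_{03})=\sigma(p_{14})=5,\qquad \sigma(p_{04})=7 .$$

**Lemma 2.** *Every tie-breaking $\Pi$ of $F$ satisfies*

$$\mathbb 1_\Pi(p_{03})+\mathbb 1_\Pi(p_{14})-\mathbb 1_\Pi(p_{13})-\mathbb 1_\Pi(p_{04})\le 0. \tag{1}$$

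*Hence $F$ has no fair scheme.*

*Proof.* If $\Pi$ contains $p_{03}$ or $p_{14}$, it contains $p_{13}$. If it contains both, it contains $p_{02}$, $p_{13}$ and $p_{24}$. Every shortest path from $v_0$ to $v_4$ other than $p_{04}$ contains an alternative to one of these three, so $p_{04}\in\Pi$. This proves (1). Under a fair scheme the left side would have expectation $\frac25-\frac14-\frac17=\frac1{140}>0$. □

### 3.3 Probabilistic tools

**Theorem 1** ([16])**.** *The average of $N$ independent random variables, each with values in an interval of length $R$, exceeds its expectation by at least $x>0$ with probability at most $\exp(-2Nx^2/R^2)$.*

**Theorem 2** ([14])**.** *If the events $E_1,\dots,E_r$ are all increasing in the same finite family of independent real random variables, then $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.*

## 4 A guarantee in terms of the number of ties

**Lemma 3.** *Let the costs $c(e)$ be independent with a common continuous distribution. Then $\Pr(p\in\Pi^c)\ge2^{1-\sigma(p)}$ for every shortest path $p$.*

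*Proof.* Let $p'$ be one of the $\sigma(p)-1$ competitors of $p$. The two paths have equally many edges, so $c(p)<c(p')$ with probability $1/2$. This event is increasing in the variables $-c(e)$ for $e\in p$ and $c(e)$ for $e\notin p$. Apply Thm. 2. □

### 4.1 Tightness

The bound of Lemma 3 is exponentially smaller than the fair share, but no scheme improves on it.

**Theorem 3.** *For every $k\ge1$ and $\varepsilon>0$ there is a graph with the following property. For every scheme there is a shortest path $p$ with $\sigma(p)=k$ and*

$$\Pr(p\in\Pi)\le 2^{1-k}+\varepsilon .$$

*Moreover, some internal vertex of $p$ lies on no other shortest path with the same end points.*

The intuition is as follows. Suppose a path has $k-1$ detours that all bypass one vertex, so that no two can be combined. It is then one of only $k$ tied paths, but it must win $k-1$ separate comparisons. We force these comparisons to behave like independent fair coins. Lemma 5 adds one coin, and Lemma 4 prevents that coin from being correlated with the earlier ones.

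**Definition 2.** A *$(k,j)$-gadget* is a graph with a finite nonempty set $\Omega$ of *sites*. Each site $\omega$ has

- a *marked vertex* $a_\omega$;
- a *tail* $q_\omega$, which is a rigid path starting at $a_\omega$;
- $j$ *heads* $h_{\omega,1},\dots,h_{\omega,j}$, which are rigid paths ending at $a_\omega$.

Heads and tails have at least one edge. Each concatenation $h_{\omega,i}q_\omega$, called a *test*, must be a shortest path with $\sigma(h_{\omega,i}q_\omega)=k$. We write $X_\Pi(\omega)$ for the number of indices $i$ with $h_{\omega,i}q_\omega\in\Pi$. The *value* of a $(k,1)$-gadget is $\max_\Pi\operatorname{avg}_{\omega}X_\Pi(\omega)$.

Different sites may overlap arbitrarily. By rigidity, a test is the only shortest path between its end points that visits the marked vertex.

We use two operations on gadgets: prolonging tails by new pendant paths, and subdividing every edge into $K$ edges. Both preserve Def. 2. For each tie-breaking $\Pi'$ of the new graph, the induced tie-breaking $\Pi$ of the old one satisfies $X_{\Pi'}\le X_\Pi$. The first operation lets us assume that all tails have the same length.

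After the second operation, *a head prolonged along its tail by fewer than $K$ edges is still rigid*. Indeed, its new end is interior to a subdivided edge, and entering that edge from the far side is strictly longer.

We write $x_+=\max\{x,0\}$.

**Lemma 4.** *Let $B$ be a $(k,1)$-gadget of value $\mu$. For every $j\ge1$ there is a $(k,j)$-gadget in which every tie-breaking satisfies*

$$\operatorname{avg}_\omega\,\big(X_\Pi(\omega)-j\mu\big)_+^2\le 2j. \tag{2}$$

*Proof.* For $j=1$ take $B$. Suppose that $A$ is such a gadget for $j$, and that all its tails have $\ell$ edges. We build one for $j+1$. Let $T$ be the number of tie-breakings of $A$, and put $m=36j^4$ and $C=\lceil72j^4\ln(2T)\rceil$.

*Slots.* Subdivide every edge of $B$ into $K$ edges, with $K$ large, and keep the name $B$. For each site $y$ of $B$, choose $m$ subpaths of $q_y$ with $\ell$ edges each, in the interior of the first subdivided edge of $q_y$. Call them the *slots* of $y$. We choose all the slots of $B$ to be pairwise disjoint and non-adjacent. Let $D$ be their total number, and let $\rho$ be the sum of the diameters of $A$ and $B$.

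*A random assignment.* Take $N$ copies of $A$ and $CN$ copies of $B$. Assign to each slot of each $B$-copy, independently, a uniform site of a uniform $A$-copy.

Fix a tie-breaking of each $A$-copy. For a site $x$ of an $A$-copy put $g(x)=(X(x)-j\mu)_+\in[0,j]$. Let $\overline g$ and $\overline{g^2}$ be the averages of $g$ and $g^2$ over all these sites, so that $\overline{g^2}\le2j$. For a site $y$ of a $B$-copy, let $\langle\cdot\rangle_y$ denote the average over the $m$ sites assigned to its slots. For a $B$-copy $\beta$ define

$$\Delta_\beta=\operatorname{avg}_{y\in\beta}\Big(\big|\langle g^2\rangle_y-\overline{g^2}\big|+2\big|\langle g\rangle_y-\overline g\big|\Big).$$

The variables $\Delta_\beta$ are independent and lie in $[0,3j^2]$. Bounding mean deviations by standard deviations gives $\mathbb E\Delta_\beta\le3j^2/(2\sqrt m)=1/4$. By Thm. 1, their average exceeds $1/2$ with probability at most $\exp(-CN/(72j^4))\le(2T)^{-N}$. Hence, with probability at least $1-2^{-N}$, the average is at most $1/2$ for all $T^N$ choices of tie-breakings.

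Let $I$ be the bipartite multigraph whose nodes are the copies, with one edge for each assignment. Its expected number of cycles of length $2r$ is at most $(CN)^rN^rD^{2r}N^{-2r}=(CD^2)^r$, independently of $N$. For large $N$ we can therefore fix an assignment that has the property above and has at most $CN/2$ cycles of length at most $4\rho+4$, counting double edges. Delete one $B$-copy from each such cycle. For every choice of tie-breakings of the $A$-copies, the remaining $B$-copies satisfy

$$\operatorname{avg}_\beta\Delta_\beta\le1. \tag{3}$$

Form $G$ by identifying each remaining slot, vertex by vertex and in order, with the tail of its assigned site.

*Convexity.* We claim that each copy, and each union of two copies adjacent in $I$, is convex in $G$. This is clear for an $A$-copy isolated in $I$. Otherwise, call the subgraph in question $U$, and choose a $B$-copy equal or adjacent to each copy forming $U$. Let $\mathcal T$ be the ball of radius $2\rho+1$ around it in $I$. By the girth of $I$, this ball is a tree.

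The copies containing a given vertex are either a single $B$-copy, or one $A$-copy with some of its neighbors. Thus consecutive edges of a path lie in copies at distance at most two in $I$. A shortest path between vertices of $U$ has at most $\rho$ edges, so it stays in the union of the copies in $\mathcal T$.

Build this union from $U$ by attaching one leaf of the growing subtree at a time. If two non-adjacent copies of $\mathcal T$ share a vertex, that vertex lies in a common neighbor. By the girth of $I$, this neighbor is between them in $\mathcal T$. Each new copy therefore meets the earlier ones exactly in the path that it shares with its parent. That path is rigid in both copies. Repeated use of Lemma 1 proves the claim.

*The new gadget.* Its sites are the remaining slots. Consider a slot $w$ of a site $y$, assigned to a site $x$. Its marked vertex is the first vertex of $w$, and its tail $q_w$ is the part of $q_y$ from there on. Its heads are the $j$ heads of $x$, together with the head of $y$ prolonged up to $w$. All these paths are rigid, by convexity. The last test of $w$ is the test of $y$.

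For the other tests, let $h$ be a head of $x$ starting at $s$, and let $t$ be the end of $q_w$. By convexity we may work in the union of the two copies, where every path from $s$ to $t$ meets $w$. For every vertex $u$ of $w$, the sum $d(s,u)+d(u,t)$ equals the length of $hq_w$. So $hq_w$ is a shortest path. After meeting $w$, any shortest path to $t$ must follow the rigid path $q_w$, and hence passes through the end of $w$. Therefore $\sigma(hq_w)=\sigma(hq_x)=k$.

*The bound.* Let $\Pi$ be a tie-breaking of $G$. Its restrictions to the $A$-copies determine $X$ and $g$. Let $Y(y)$ indicate that the test of $y$ is in $\Pi$. For $w,x,y$ as above, closure under subpaths gives $X_\Pi(w)\le X(x)+Y(y)$. Hence

$$\big(X_\Pi(w)-(j+1)\mu\big)_+^2\le\big(g(x)+Y(y)-\mu\big)^2\le g(x)^2+2g(x)\big(Y(y)-\mu\big)+1 .$$

Since $|Y(y)-\mu|\le1$, the average of the right side over the slots of a copy $\beta$ is at most

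$$\overline{g^2}+2\overline g\,\operatorname{avg}_{y\in\beta}\big(Y(y)-\mu\big)+1+\Delta_\beta .$$

The second term is not positive, because $\beta$ is convex and has value at most $\mu$. Averaging over $\beta$ and using (3) gives $2j+2$. □

**Lemma 5.** *If a $(k,j)$-gadget satisfies (2) for every tie-breaking, then there is a $(k+1,1)$-gadget of value at most $\mu/2+\sqrt{2/j}$.*

*Proof.* Let $A$ be the given gadget with every edge subdivided in two. Obtain $A^+$ by attaching, for each site $\omega$, a new leaf $z_\omega$ to the end of $q_\omega$. Let $M$ be the set of marked vertices, and take a copy of $A^+$ for each $\xi\in\{0,1\}^M$. Superscripts indicate copies. For all $\omega$ and $\xi$, with $\xi'$ obtained from $\xi$ by flipping coordinate $a_\omega$, identify

$$a_\omega^\xi=a_\omega^{\xi'}\qquad\text{and}\qquad z_\omega^\xi=z_\omega^{\xi'} .$$

Every edge of the resulting graph lies in exactly one copy, and forgetting superscripts maps edges to edges of $A^+$.

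Let $u\in A$ and $v\in A^+$ be distinct. The shortest paths from $u^\xi$ to $v^\xi$ are then the lifts, with these end points, of the shortest paths $p$ from $u$ to $v$ in $A^+$. A lift assigns a superscript to each edge of $p$. Coordinate $a$ of the superscript can change only at the vertex $a$, which $p$ visits at most once. On the first and last edges it must equal $\xi_a$, unless the corresponding end point is $a$ or a leaf $z_\omega$ with $a_\omega=a$. Therefore *$p$ has exactly one lift, unless $v=z_\omega$ and $p$ visits $a_\omega$, in which case it has two*. In particular, each copy of $A$ is convex.

The new sites are the triples $(\omega,i,\xi)$, with test $(h_{\omega,i}q_\omega z_\omega)^\xi$. Exactly one of the $k$ corresponding shortest paths in $A^+$ visits $a_\omega$, so the test is one of $k+1$ tied paths. Mark the vertex that follows $a_\omega^\xi$. The new head avoids $z_\omega$ and the new tail avoids $a_\omega$. Both are rigid in $A^+$, so both remain rigid.

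Fix a tie-breaking $\Pi$. Let $X^\xi(\omega)$ count the chosen old tests of $\omega$ in copy $\xi$, and let $J^\xi(\omega)$ indicate that $(q_\omega z_\omega)^\xi\in\Pi$. The paths $(q_\omega z_\omega)^\xi$ and $(q_\omega z_\omega)^{\xi'}$ are distinct and have the same end points, so $J$ has average at most $1/2$. Among the $j$ new tests with given $\omega$ and $\xi$, the number in $\Pi$ is at most

$$J^\xi(\omega)X^\xi(\omega)\le J^\xi(\omega)\,j\mu+\big(X^\xi(\omega)-j\mu\big)_+ .$$

By (2) and Cauchy–Schwarz, the last term has average at most $\sqrt{2j}$. Divide by $j$. □

*Proof of Theorem 3.* We show by induction on $k$ that there is a $(k,1)$-gadget of value at most $2^{1-k}+\varepsilon$. For $k=1$ take a path with two edges. For the step, apply Lemmas 4 and 5 with $j\ge8/\varepsilon^2$. The new value is at most $2^{-k}+\varepsilon/2+\varepsilon/2$.

Under any scheme, the average of $\Pr(p\in\Pi)$ over the tests $p$ is at most the value. Some test therefore satisfies the bound, and its marked vertex is the required internal vertex. □

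## 5 A guarantee in terms of the number of vertices

The graphs of Thm. 3 are very large compared with $k$, so we now ask what is possible for a given $n$. The path sampler of [20, Lemma 5] gives a simple guarantee.

**Lemma 6.** *Every graph has a random perturbation $c$ such that $\Pr(p\in\Pi^c)\ge\frac1{n\,\sigma(p)}$ for every shortest path $p$.*

*Proof.* Pick a uniform source $s$. Independently, each $v\ne s$ picks a neighbor $u$ closer to $s$ with probability $\sigma_{su}/\sigma_{sv}$, where $\sigma_{ss}=1$. This gives a tree. The probabilities telescope, so its path from $s$ to any $t$ is uniform among the shortest ones. Give cost $0$ to tree edges and $1$ to the others, and add independent uniform noise in $[0,1/n]$. Then $\Pi^c$ contains all the tree paths starting at $s$. □

### 5.1 Tightness

Lemma 6 is essentially optimal, even for a weaker requirement. Define the *overlap* of a scheme at a pair $(s,t)$ as

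$$\sum_p\min\{\Pr(p\in\Pi),\,1/\sigma_{st}\},$$

where $p$ ranges over the shortest paths from $s$ to $t$. It equals one minus the total variation distance between $\Pi_{st}$ and a uniform shortest path. Lemma 6 gives overlap at least $1/n$ at every pair.

**Theorem 4.** *For every $\eta\in(0,1)$ there are arbitrarily large graphs in which every scheme has overlap at most $n^{\eta-1}$ at some pair. In particular, some shortest path $p$ has $\Pr(p\in\Pi)\le n^{\eta-1}/\sigma(p)$.*

*Proof.* We amplify the violation in Lemma 2. Obtain $F^+$ from $F$ by attaching a leaf $v_1'$ to $v_1$ and a leaf $v_3'$ to $v_3$. Its twelve vertices form five layers, with edges only between consecutive layers. The first layer is $\{v_0,v_1'\}$ and the last is $\{v_4,v_3'\}$.

A *type* is an index $\tau\in\{03,14,13,04\}$, and its *sign* is the sign of $p_\tau$ in (1). Its *entrance* is $v_0$ or $v_1'$, according to whether $p_\tau$ starts at $v_0$ or $v_1$. Its *exit* is $v_4$ or $v_3'$, according to whether $p_\tau$ ends at $v_4$ or $v_3$.

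*The graph.* Fix $d$ with $d(d-2)>(1-\eta)(d^2+d+1)$. Let $N$ be large, $H=N^d$, and $P=(\mathbb Z/NH\mathbb Z)^d$. By the pigeonhole principle, some set $S\subseteq\{0,\dots,H-1\}^d$ of at least $H^{d-2}/d$ vectors has constant Euclidean norm.

Take a copy $(i,z)$ of $F^+$ for each $0\le i<N$ and $z\in P$, and place it in layers $5i,\dots,5i+4$. Thus $n=12N^{d^2+d+1}$.

A *line* is a pair $(z,y)\in P\times S$. It visits the copies $(i,z+iy)$ for $0\le i<N$. For every line choose types $\tau_0,\dots,\tau_{N-1}$, all independently and uniformly. For $i<N-1$, add an edge from the exit of $\tau_i$ in the $i$-th copy of the line to the entrance of $\tau_{i+1}$ in the next. Two consecutive copies determine their line, so at most one edge joins any two copies. The *pair* of a line consists of its first entrance and its last exit.

A shortest path for this pair advances one layer at every step. It therefore changes copy $N-1$ times, with displacements $y_1,\dots,y_{N-1}\in S$ whose sum is congruent to $(N-1)y$. Both vectors have coordinates in $[0,NH)$, so they are equal. All vectors of $S$ have the same norm, so every $y_i$ equals $y$. The path thus uses the connecting edges of the line itself. In particular, a uniform shortest path consists of independent uniform choices in the $N$ copies.

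*Typical paths.* The *score* of such a path is the sum of the signs of the types $\tau_i$ for which it contains $p_{\tau_i}$ in the $i$-th copy. Put $\gamma=1/1120$ and $\theta=e^{-\gamma^2N/2}$. Call the path *typical* if its score is at least $\gamma N$.

For random types and a uniform path, the score is a sum of $N$ independent terms in $[-1,1]$. Each has mean $\frac14\cdot\frac1{140}=2\gamma$. By Thm. 1, the path is atypical with probability at most $\theta$. By Markov's inequality, the following holds with probability at least $2/3$ over the types.

(a) The fraction of atypical shortest paths, averaged over the lines, is at most $3\theta$.

*Chosen paths.* A *record* specifies, in every copy, a subset of the four paths $p_\tau$ that satisfies (1). There are at most $16^{N|P|}$ records, and this collection does not depend on the types. The shortest paths between $v_i$ and $v_j$ in a copy stay in that copy, so the proof of Lemma 2 applies and every tie-breaking has a record. The path it chooses for a line contains $p_{\tau_i}$ exactly when $p_{\tau_i}$ is in the record. The score of that path is therefore determined by the record and the types.

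Fix a record. Its score on a line is a sum of independent terms in $[-1,1]$, whose means are not positive by (1). So the score reaches $\gamma N$ with probability at most $\theta$, independently for different lines. The number $L=|P||S|$ of lines is polynomial in $N$, so $L\theta\le e^{-\gamma^2N/4}$ for large $N$. Put $r=16|P|/\gamma^2$. The probability that some record reaches $\gamma N$ on at least $r$ lines is at most

$$16^{N|P|}(L\theta)^r\le16^{N|P|}e^{-4N|P|}=o(1).$$

We can thus fix the types so that both (a) and the following hold.

(b) Every tie-breaking chooses a typical path on fewer than $r$ lines.

The overlap at the pair of a line is at most the probability that the chosen path is typical, plus the fraction of atypical paths. By (a) and (b), its average over the lines is at most

$$\frac{16}{\gamma^2|S|}+3\theta=O\big(N^{-d(d-2)}\big).$$

By the choice of $d$, this is less than $n^{\eta-1}$ for large $N$. The last assertion of the theorem follows by taking the smallest term of the overlap. □

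## 6 Betweenness after tie-breaking

For a tie-breaking $\Pi$, let $\mathsf b_\Pi(v)$ be the fraction of ordered pairs $s\neq t$ with $v\in\mathsf{Int}(\Pi_{st})$. This is the quantity that a sampling algorithm estimates once uniqueness has been enforced.

### 6.1 Policies that ignore leaves

A *policy* assigns a scheme to every graph. It *ignores leaves* if attaching a new vertex of degree one never changes the distribution of $\Pi_{st}$ for old vertices $s,t$. Such a vertex lies on no path between old vertices. Independent noise ignores leaves, and so does any policy that treats each biconnected component separately.

**Corollary 1.** *For every policy that ignores leaves, every $k\ge1$ and every $\varepsilon>0$, there is a graph with a vertex $v$ such that*

$$\mathsf b(v)\ge\frac1{2k}-\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathsf b_\Pi(v)\le2^{-k}+\varepsilon .$$

*Proof.* Take the graph of Thm. 3. Apply the theorem to the scheme that follows the policy and then, with probability $1/2$, reverses all paths. We obtain $s,t,v$ with $\sigma_{st}(v)/\sigma_{st}=1/k$ and

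$$\tfrac12\big(\Pr(v\in\Pi_{st})+\Pr(v\in\Pi_{ts})\big)\le2^{1-k}+\varepsilon$$

under the policy. Attach $L$ leaves to $s$ and $L$ leaves to $t$, and let $L\to\infty$. The pairs going from one group of leaves to the other make up a quarter of all pairs in each direction. Almost all other pairs lie within a group, and their paths avoid $v$. So $\mathsf b(v)\to1/(2k)$, while the limit of $\mathbb E\,\mathsf b_\Pi(v)$ is at most $2^{-k}+\varepsilon/2$. □

### 6.2 An unbiased perturbation

The hypothesis on leaves cannot be dropped. For a probability distribution $\lambda$ on ordered pairs, define $\mathsf b^\lambda$ and $\mathsf b^\lambda_\Pi$ by weighting the pairs according to $\lambda$. Ordinary betweenness corresponds to the uniform distribution.

**Lemma 7.** *For every graph and every $\lambda$, there is a distribution on at most $n+1$ perturbations $c$ such that $\mathbb E\,\mathsf b^\lambda_{\Pi^c}(v)=\mathsf b^\lambda(v)$ for all $v$.*

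*Proof.* By Carathéodory's theorem it suffices to show that $\mathsf b^\lambda$ is in the convex hull of the finitely many vectors $\mathsf b^\lambda_{\Pi^c}$. If it is not, some $x\in\mathbb R^V$ satisfies $\langle x,\mathsf b^\lambda\rangle<\langle x,\mathsf b^\lambda_{\Pi^c}\rangle$ for every $c$.

Put $c(uv)=(x_u+x_v)/2$, and add generic noise too small to reverse a strict inequality between path costs. Then each $\Pi^c_{st}$ minimizes $\sum_{v\in\mathsf{Int}(p)}x_v$ over the shortest paths $p$ from $s$ to $t$. A minimum is at most an average, so $\langle x,\mathsf b^\lambda_{\Pi^c}\rangle\le\langle x,\mathsf b^\lambda\rangle$, a contradiction. □

### 6.3 Discussion

Ties can be broken without bias for any one traffic pattern, but by Thm. 3 not for all patterns at once. Lemma 7 is an existence statement and does not give a fast estimator.

The error in Corol. 1 is a bias, so neither more sampled paths nor more independent perturbations reduce it. For $k=5$, a vertex of betweenness about $0.1$ is reported at about $0.03$ or less. This limits the route through enforced uniqueness. It is not a lower bound for estimators that retain the ties.

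## 7 Variants of betweenness centrality

### 7.1 Edge betweenness, weights and directions

The edge following the marked vertex of a test lies on no competing path. Hence Corol. 1 also holds for edge betweenness.

Theorems 3 and 4 apply to weighted and to directed graphs, which include ours as special cases. Lemmas 3 and 6 extend to directed graphs with positive weights, with paths chosen for the reachable pairs, provided that the noise in Lemma 3 is symmetric about zero. The bounds are therefore tight in these settings too.

### 7.2 Group betweenness

The betweenness of a set of vertices counts the shortest paths that pass through the set. Here the additive error at a pair can be arbitrarily close to one.

**Corollary 2.** *For every $\varepsilon>0$ there is a graph with the following property. For every scheme there are vertices $s,t$ and a set $U\subseteq V\setminus\{s,t\}$ that meets at least a fraction $1-\varepsilon$ of the shortest paths from $s$ to $t$, but meets $\Pi_{st}$ with probability at most $\varepsilon$.*

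*Proof.* Let $B$ be a $(k,1)$-gadget with sites $\Omega$ and value at most $2^{2-k}$, and let $N=k^2$. For $w\in\Omega^N$ and $1\le i\le N$ take a copy $B_{i,w}$, using the same copy for words that differ only in position $i$. For $i<N$, join the end of the test of $w_i$ in $B_{i,w}$ to the start of the test of $w_{i+1}$ in $B_{i+1,w}$ by a new path labelled $w$. Give all these paths the same length, greater than $N\operatorname{diam}(B)$. Then every copy is convex.

Let $s$ be the start of the first test of $w$, let $t$ be the end of the last, and let $U$ consist of the $N$ marked vertices. A shortest path from $s$ to $t$ uses exactly $N-1$ connecting paths. Call their labels $w^1,\dots,w^{N-1}$, and put $w^0=w^N=w$. The words $w^{i-1}$ and $w^i$ agree outside position $i$. Each position thus has only one opportunity to change, and since $w^0=w^N$ all labels equal $w$.

It follows that $U$ meets a fraction $1-(1-1/k)^N\ge1-e^{-k}$ of the shortest paths. On the other hand, $\Pi_{st}$ meets $U$ only if one of the $N$ tests is in $\Pi$. For uniform $w$, this has probability at most $N2^{2-k}$. Take $k$ large and choose a suitable $w$. □

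## 8 Conclusions

Consistency and equal treatment of tied shortest paths are incompatible. We determined the worst-case loss exactly in terms of the number of ties, and up to a factor $n^{o(1)}$ in terms of the number of vertices. In both cases an elementary perturbation matches the guarantee of the best consistent scheme.

Our extremal graphs are large, and we make no claim about the size of the bias in real networks. It would be useful to know the best guarantees for planar graphs, where Lemma 2 already rules out exact fairness. We also do not know whether the set $U$ in Corol. 2 can be a single vertex.

## References

[1] E. Babson, M. Duchin, A. Iseli, P. Poggi-Corradini, D. Thurston, and J. Tucker-Foltz. Models of random spanning trees. Preprint, 2024.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32:331–332, 1946.

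[3] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

[4] G. Bodwin. On the structure of unique shortest paths in graphs. In *SODA*, 2019. arXiv:1804.09745.

[5] G. Bodwin and M. Parter. Restorable shortest path tiebreaking for edge-faulty graphs. In *PODC*, 2021. arXiv:2102.10174.

[6] M. Borassi and E. Natale. KADABRA is an adaptive algorithm for betweenness via random approximation. In *ESA*, 2016.

[7] S. Cabello, E. W. Chambers, and J. Erickson. Multiple-source shortest paths in embedded graphs. *SIAM J. Comput.*, 2013. arXiv:1202.0314.

[8] D. Cizma and N. Linial. Geodesic geometry on graphs. *Discrete Comput. Geom.*, 2022. arXiv:2007.13782.

[9] C. Cousins, C. Wohlgemuth, and M. Riondato. Bavarian: Betweenness centrality approximation with variance-aware Rademacher averages. *ACM Trans. Knowl. Discov. Data*, 2023.

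[10] P. Erdős. Graph theory and probability. *Canad. J. Math.*, 11:34–38, 1959.

[11] M. Fosgerau, E. Frejinger, and A. Karlström. A link based network route choice model with unrestricted choice set. *Transp. Res. B*, 56:70–80, 2013.

[12] L. C. Freeman. A set of measures of centrality based on betweenness. *Sociometry*, 40:35–41, 1977.

[13] R. Geisberger, P. Sanders, and D. Schultes. Better approximation of betweenness centrality. In *ALENEX*, 2008.

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[15] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[17] S. McKeown and S. Nakajima. On the most likely geodesic in last passage percolation. arXiv:2608.11378, 2026.

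[18] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

[19] L. Pellegrina and F. Vandin. SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. arXiv:2106.03462, 2021.

[20] M. Riondato and E. M. Kornaropoulos. Fast approximation of betweenness centrality through sampling. In *WSDM*, 2014. Extended version of July 7, 2014.

[21] M. Riondato and E. Upfal. ABRA: Approximating betweenness centrality in static and dynamic graphs with Rademacher averages. In *KDD*, 2016. arXiv:1602.05866.

[22] Y. Wang, Z. Wang, and L. Zhang. Internet traffic engineering without full mesh overlaying. In *INFOCOM*, 2001.
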